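# A Short Regret Analysis of Gossip-FTRL with Stochastic Agent Availability

Claude

*Autonomous unpublished manuscript*

## Abstract

Achddou, Cesa-Bianchi and Qiu (2024) state three bounds on the expected network regret of a gossip version of FTRL whose agents are active at random. We give a short, self-contained analysis, in which one induction on zero-sum vectors replaces the study of products of random matrices. It proves their bound for equal activation probabilities, in a stronger form. Their other two bounds are false as stated, and the same argument proves corrected versions. For unequal probabilities the algorithm can suffer linear regret, but the stated bound holds once each agent scales its gradients by a suitable constant. The tuned bound holds up to a factor $1+1/\sqrt N$, where $N$ is the number of agents, and a correction of this order is necessary.

## 1 INTRODUCTION

In distributed online optimization, the nodes of a graph observe private sequences of convex losses and exchange messages with their neighbors, with the aim of predicting well on the losses of the whole network (Hosseini et al., 2013). Achddou et al. (2024), henceforth ACQ, consider agents that take part in each round only with some probability. Their main result, Theorem 1 in that paper, bounds the expected regret of an algorithm combining Follow the Regularized Leader (FTRL) with gossip.

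The only proof of this result that we know is the original one, which follows Duchi et al. (2012) and Lei et al. (2020). It expands each agent's state into products of random gossip matrices and bounds the second moments of these products. It then estimates the expansion in two different ways, and treats equal and unequal activation probabilities separately. It also imports the FTRL regret bound and the duality between strong convexity and smoothness. Our proof needs no matrix products, no case distinction and no imported theorem.

**Main contributions.** The three bounds of ACQ are recalled as (3), (4) and (5) in Section 4. Two of them cannot be proved as stated, so we specify what we obtain for each. All our upper bounds come from one inequality, Theorem 1.

- Bound (4), for equal probabilities and any learning rate, holds as stated. We prove a stronger one.
- Bound (3), for arbitrary probabilities, is valid for the original algorithm if and only if the probabilities are all equal. We prove it as stated, for all probabilities, when gradients are scaled by fixed weights. The weights are all $1$ when the probabilities are equal.
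- The tuned bound (5) always holds up to a factor $1+1/\sqrt N$. It holds as stated unless gossip mixes almost perfectly in one step, in which case it can fail.

**Technical challenges.** The first task is to bound the disagreement between agents in an arbitrary norm, although the spectral gap only gives Euclidean contraction. We measure disagreement by combining the agents' states with a zero-sum vector of coefficients, and let the gossip matrix act on the coefficients. These live in Euclidean space whatever the norm on the states, so a one-step induction suffices.

The second task comes from the comparator. The best action in hindsight depends on the activations, whereas the proof of ACQ factors expectations as if it were fixed. We close this gap with a leave-one-out argument. It uses the same stability lemma that gives the FTRL bound.

## 2 SETTING AND NOTATION

We use the model of ACQ. The agents $V=\{1,\dots,N\}$, with $N\ge2$, are the nodes of a connected graph and share a closed convex decision set $\mathcal X\subset\mathbb R^d$. The local losses $\ell_t(v,\cdot)$ are fixed in advance. They are convex and $L$-Lipschitz for a norm $\|\cdot\|$, and their (sub)gradients satisfy $\|\nabla\ell_t(v,x)\|_*\le L$ in the dual norm.

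In round $t$, each agent $v$ belongs to the active set $S_t$ independently with probability $p_v>0$, where $\sum_vp_v\ge1$. We write $\mathbf p=(p_v)_{v\in V}$ and
$$p_{\max}=\max_vp_v,\qquad \bar p=\frac1N\sum_vp_v,\qquad \sigma_p^2=\frac1N\sum_vp_v^2-\bar p^2,\qquad m=\min\big(\bar pN,\sqrt N\big).$$
The *$p$-uniform case* is the one where every $p_v$ equals $p$.

The gossip matrix $W_t$ is doubly stochastic, and its off-diagonal entries vanish except on edges joining two active agents. The pairs $(S_t,W_t)$ are i.i.d. Let $\rho^2$ be the second largest eigenvalue of $\mathbb E[W_1W_1^\top]$, which is $\mathbb E[W_1^2]$ for symmetric gossip. As in ACQ, $\rho<1$. We set
$$r=\frac{\rho}{1-\rho}.$$
The matrix $\mathbb E[W_1W_1^\top]$ is symmetric and doubly stochastic, so $\mathbf 1=(1,\dots,1)$ is a top eigenvector. Hence
$$\mathbb E\|W_t^\top y\|_2^2\le\rho^2\|y\|_2^2\qquad\text{for all }y\perp\mathbf 1.\tag{1}$$

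The *network loss* is $f_t=\frac1{|S_t|}\sum_{v\in S_t}\ell_t(v,\cdot)$. The *network regret* is
$$\mathrm{Reg}_T=A-\min_{x\in\mathcal X}F(x),\qquad\text{where}\quad A=\sum_{t=1}^T\frac1{|S_t|}\sum_{u\in S_t}f_t\big(x_t(u)\big),\qquad F=\sum_{t=1}^Tf_t,$$
and $x_t(u)$ is the action of agent $u$. Averages over an empty set are zero.

## 3 THE GOSSIP-FTRL ALGORITHM

Let $\psi:\mathcal X\to\mathbb R$ be a closed function that is $\mu$-strongly convex for $\|\cdot\|$, and let $D^2=\max\psi-\min\psi$. After a shift, we may assume $\min\psi=0$. For a learning rate $\eta>0$, define
$$\phi(z)=\operatorname*{argmin}_{x\in\mathcal X}\Big\{\langle z,x\rangle+\frac{\psi(x)}\eta\Big\}.$$
Agent $v$ keeps a vector $z_t(v)$ and, when active, plays $x_t(v)=\phi(z_t(v))$ and observes $\nabla_t(v)=\nabla\ell_t(v,x_t(v))$. For the analysis, we define these two quantities for inactive agents too. Given weights $a_v\in(0,1]$, let
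$$g_t(v)=a_v\,\mathbb I\{v\in S_t\}\,\nabla_t(v).$$
Stack the vectors $z_t(v)$ and $g_t(v)$ as the rows of $N\times d$ matrices $\mathbf z_t$ and $\mathbf g_t$. The update is
$$\mathbf z_1=0,\qquad \mathbf z_{t+1}=W_t\mathbf z_t+\mathbf g_t.\tag{2}$$
Note that $\mathbf z_t$ is independent of $(S_t,W_t)$ and determines all the $x_t(v)$ and $\nabla_t(v)$.

The *original* algorithm of ACQ has $a_v=1$ for all $v$. The *balanced* algorithm has
$$a_v=\frac{c_v}{c},\qquad\text{where}\quad c_v=\mathbb E\Big[\frac1{|S_t|}\,\Big|\,v\in S_t\Big],\qquad c=\max_vc_v\le1.$$
In the $p$-uniform case all the $c_v$ are equal, so **the two algorithms coincide**.

## 4 UPPER BOUNDS

Theorem 1 of ACQ makes three claims about the original algorithm. The first is that, for all $\mathbf p$ and $\eta$,
$$\mathbb E[\mathrm{Reg}_T]\le\frac{ND^2}\eta+\frac{\eta L^2T}\mu\Big(\bar pN+\bar p(1-\bar p)-\sigma_p^2+6+3mr\Big).\tag{3}$$
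The second is that, in the $p$-uniform case,
$$\mathbb E[\mathrm{Reg}_T]\le\frac{D^2}{p\eta}+\frac{\eta L^2T}\mu\big(8+3mr\big).\tag{4}$$
The third is that, in the $p$-uniform case with $\eta=\eta^*=\frac DL\sqrt{\frac\mu{8pmT}}$,
$$\mathbb E[\mathrm{Reg}_T]\le\frac B{1-\rho},\qquad\text{where}\quad B=2\sqrt2\,\frac{DL}{\sqrt\mu}\sqrt{\frac{mT}p}.\tag{5}$$
Here $\sqrt{m/p}$ equals $\sqrt N$ if $p\le1/\sqrt N$, and $N^{1/4}/\sqrt p$ otherwise.

We prove the following inequality. All proofs are in the appendix.

**Theorem 1.** *For every $\eta>0$ and every $K\ge cN$, balanced Gossip-FTRL satisfies*
$$\mathbb E[\mathrm{Reg}_T]\le\frac{KD^2}\eta+\frac{\eta L^2T}\mu\left(\frac{K\,\mathbb E|S_1|^2}{N^2}+\frac2K+4p_{\max}+3r\|\mathbf p\|_2\right).\tag{6}$$

The choices $K=N$ and $K=1/p$ give the bounds of ACQ.

**Corollary 1.**

1. *The balanced algorithm satisfies (3) for every $\mathbf p$. In particular, the original algorithm satisfies (3) in the $p$-uniform case.*
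2. *In the $p$-uniform case, the original algorithm satisfies (4), and indeed*
$$\mathbb E[\mathrm{Reg}_T]\le\frac{D^2}{p\eta}+\frac{p\,\eta L^2T}\mu\big(8+3\sqrt N\,r\big).\tag{7}$$
3. *If moreover $\eta=\eta^*$, then*
$$\mathbb E[\mathrm{Reg}_T]\le B\Big(1+\frac1{\sqrt N}+\frac{3r}8\Big)\le\Big(1+\frac1{\sqrt N}\Big)\frac B{1-\rho}.\tag{8}$$
*Bound (5) holds as stated whenever $r\ge\frac8{5\sqrt N}$. This is the case, for instance, if $N(1-p)\ge3$.*

**Comparison with previous bounds.** The two branches of the minimum defining $m$, which ACQ obtain by separate estimates, are both upper bounds on $\|\mathbf p\|_2$. The two regimes in (5) come from this relaxation. Indeed, taking $\eta=\frac D{pL}\sqrt{\mu/(8\sqrt NT)}$ in (7) gives regret of order $N^{1/4}\sqrt T/(1-\rho)$ for every $p\ge1/N$. We do not claim that this rate is optimal. For $p=1$ and a fixed gossip matrix, Wan et al. (2024) do better with accelerated gossip.

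## 5 LOWER BOUNDS

The next result shows that the qualifications in Corollary 1 cannot be removed.

**Theorem 2.** *Consider the original algorithm with $\mathcal X=[-1,1]$, $\psi(x)=x^2/2$ and $L=1$.*

1. *Suppose the $p_v$ are not all equal, and take any gossip matrices with $\rho<1$. There are linear losses and $\delta>0$ such that, for any learning rates $\eta=\eta_T\to0$,*
$$\liminf_{T\to\infty}\frac{\mathbb E[\mathrm{Reg}_T]}T\ge\delta.$$
*Hence (3) fails for $\eta=T^{-1/2}$ and large $T$.*
2. *Let $N$ be a perfect square and $p=1$. For every $\rho\in(0,1)$, there is an instance on the clique where the learning rate $\eta^*$ gives $\mathrm{Reg}_T=B\big(1+\frac1{16\sqrt N}\big)$. Hence (5) fails if $r<\frac1{16\sqrt N}$.*

The first failure arises because the original algorithm gives agent $v$ weight $p_v$, while the regret gives it weight $p_vc_v$. The proof in ACQ passes from one to the other by replacing each $c_v$ with $\max_vc_v$, in a sum whose terms may be negative. The second failure affects only the constant in (5).

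## 6 OPEN PROBLEMS

The balanced weights depend on $\mathbf p$. We do not know whether (3) can be kept, with the same constants, when they must be learned online. We also leave open the exact threshold on $r$ above which (5) holds. Our results determine only its order, $1/\sqrt N$.

## A Additional related works

Comparing the agents with a virtual learner that holds their average state is the method of Duchi et al. (2012). It is used by ACQ and in recent work on delays and compression (Qiu et al., 2026; Zhou et al., 2026), and we keep it. The particular split in (10) below, with one distance between two agents and one distance to the average, appears in Colin et al. (2016).

The contraction (1) is the basic estimate of Boyd et al. (2006). For the Euclidean norm, it is standard to apply it to the Frobenius norm of the centered state matrix, as in Colin et al. (2016). For general norms, Duchi et al. (2012) and ACQ expand the recursion. Lemma 2 is an inductive form of that estimate which also keeps track of the activation probabilities.

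Lemma 1 and Step 2 below are the textbook stability analysis of FTRL (Kalai and Vempala, 2005; Shalev-Shwartz, 2012). Step 3 is the argument that stable regularized minimizers generalize (Bousquet and Elisseeff, 2002; Shalev-Shwartz et al., 2009).

It is known that unequal participation biases the objective and that reweighting removes the bias (Colin et al., 2016; Wang and Ji, 2023). Horváth et al. (2022) point out the bias caused by normalizing over a random set of participants. Part 1 of Theorem 2 shows this effect for the network regret.

## B Preliminary results

**Lemma 1 (Stability).** *Let $H$ be $\alpha$-strongly convex on $\mathcal X$, and let $h$ be convex and $\Lambda$-Lipschitz. If $x$ minimizes $H$ and $x'$ minimizes $H+h$, then $\|x-x'\|\le\Lambda/\alpha$.*

*Proof.* By strong convexity, both $H(x')-H(x)$ and $(H+h)(x)-(H+h)(x')$ are at least $\frac\alpha2\|x-x'\|^2$. Adding them gives $\alpha\|x-x'\|^2\le h(x)-h(x')\le\Lambda\|x-x'\|$. ∎

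With $h$ linear, the lemma gives
$$\|\phi(z)-\phi(z')\|\le\frac\eta\mu\|z-z'\|_*.\tag{9}$$

The next lemma contains the whole analysis of the network. It holds for any weights $a_v\in(0,1]$. Note that $\mathbf z_t^\top y=\sum_vy_vz_t(v)$.

**Lemma 2 (Disagreement).** *For every $t$ and every deterministic $y\in\mathbb R^N$ with $y\perp\mathbf 1$,*
$$\mathbb E\|\mathbf z_t^\top y\|_*\le L\sum_vp_v|y_v|+Lr\|\mathbf p\|_2\|y\|_2.$$

*Proof.* We use induction on $t$, starting from $\mathbf z_1=0$. By (2),
$$\mathbf z_{t+1}^\top y=\mathbf g_t^\top y+\mathbf z_t^\top y',\qquad\text{where }y'=W_t^\top y.$$
The first term has expected dual norm at most $L\sum_vp_v|y_v|$. The vector $y'$ is orthogonal to $\mathbf 1$ and independent of $\mathbf z_t$, so the induction hypothesis applies conditionally on $y'$. By Cauchy–Schwarz and then (1),
$$\mathbb E\|\mathbf z_t^\top y'\|_*\le L(1+r)\|\mathbf p\|_2\,\mathbb E\|y'\|_2\le L(1+r)\rho\,\|\mathbf p\|_2\|y\|_2.$$
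Since $(1+r)\rho=r$, the claim follows. ∎

## C Proof of Theorem 1

Let $\bar z_t$ and $\bar g_t$ be the averages of $z_t(v)$ and $g_t(v)$ over all $v\in V$, and let $\bar x_t=\phi(\bar z_t)$. Since $W_t$ is doubly stochastic, $\bar z_{t+1}=\bar z_t+\bar g_t$. Define the deterministic functions $\tilde f_t(x)=\mathbb E[f_t(x)]$ and $\tilde F=\sum_t\tilde f_t$. Put $\beta=\eta L^2/\mu$ and $\lambda=K/\eta$, and fix a deterministic $x\in\mathcal X$.

**Step 1: from the agents to their average.** For all $u,v\in V$, Lipschitzness and convexity give
$$\ell_t(v,x_t(u))-\ell_t(v,x)\le L\|x_t(u)-x_t(v)\|+L\|x_t(v)-\bar x_t\|+\langle\nabla_t(v),\bar x_t-x\rangle.\tag{10}$$
Apply (9) and Lemma 2 with $y=e_u-e_v$ and with $y=e_v-\mathbf 1/N$, where $e_v$ is the $v$-th basis vector. Both vectors have $\ell_1$-norm at most $2$, and their $\ell_2$-norms sum to at most $3$. So the first two terms on the right of (10) have total expectation at most
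$$\Delta=\beta\big(4p_{\max}+3r\|\mathbf p\|_2\big).$$

Now average (10) over $u,v\in S_t$ and take expectations. All terms of (10) are independent of $S_t$, and the averaging weights sum to at most $1$. The inner product of agent $v$ receives expected weight $\mathbb E\big[\mathbb I\{v\in S_t\}/|S_t|\big]=p_vc_v$. This is $c$ times the expected coefficient $p_va_v$ of $\nabla_t(v)$ in $g_t(v)$. Summing over $t$,
$$\mathbb E[A]-\tilde F(x)\le T\Delta+cN\,\mathbb E\sum_{t=1}^T\langle\bar g_t,\bar x_t-x\rangle.\tag{11}$$

**Step 2: the regret of the average.** Let $\Phi_t=\min_{x'\in\mathcal X}\{\langle\bar z_t,x'\rangle+\psi(x')/\eta\}$, which is attained at $\bar x_t$. By minimality and (9),
$$\Phi_{t+1}-\Phi_t\ge\langle\bar g_t,\bar x_{t+1}\rangle\ge\langle\bar g_t,\bar x_t\rangle-\frac\eta\mu\|\bar g_t\|_*^2.$$
We have $\Phi_1=0$, $\Phi_{T+1}\le\sum_t\langle\bar g_t,x\rangle+\psi(x)/\eta$ and $\|\bar g_t\|_*\le L|S_t|/N$. Summing over $t$ therefore gives
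$$\sum_{t=1}^T\langle\bar g_t,\bar x_t-x\rangle\le\frac{\psi(x)}\eta+\beta\sum_{t=1}^T\frac{|S_t|^2}{N^2}.$$
The right side is nonnegative and $cN\le K$, so (11) yields
$$\mathbb E[A]\le\tilde F(x)+\lambda\psi(x)+C\quad\text{for all }x\in\mathcal X,\qquad\text{where }C=T\Delta+\beta T\,\frac{K\,\mathbb E|S_1|^2}{N^2}.\tag{12}$$

**Step 3: the comparator in hindsight.** Let $\hat x$ minimize $F+\lambda\psi$, and let $\hat x_t$ minimize $F-f_t+\lambda\psi$. By Lemma 1, $\|\hat x-\hat x_t\|\le L/(\lambda\mu)$. The function $\tilde f_t-f_t$ is $2L$-Lipschitz. Its value at $\hat x_t$ has mean zero, because $\hat x_t$ is independent of $S_t$. Hence
$$\mathbb E\big[\tilde F(\hat x)-F(\hat x)\big]\le\frac{2L^2T}{\lambda\mu}=\frac{2\beta T}K.$$
Inequality (12) is deterministic and holds at every point, so we may evaluate it at $\hat x$ and take expectations:
$$\mathbb E[A]\le\mathbb E\big[F(\hat x)+\lambda\psi(\hat x)\big]+\frac{2\beta T}K+C\le\mathbb E\big[\min F\big]+\lambda D^2+\frac{2\beta T}K+C.$$
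This is (6). ∎

**Remark.** Balancing was used only to match the weights in (11). For the original algorithm, write $p_vc_v=cp_v-p_v(c-c_v)$ at that point. The same proof then gives (6), and hence (3), for every $\mathbf p$, with the additional term $TL\operatorname{diam}(\mathcal X)\sum_vp_v(c-c_v)$. By Theorem 2, a term linear in $T$ is unavoidable when the $p_v$ differ.

## D Proof of Corollary 1

**Part 1.** Take $K=N$ in (6). We have $2/N+4p_{\max}\le6$ and $\|\mathbf p\|_2\le\min(\|\mathbf p\|_1,\sqrt N)=m$. Since $|S_1|$ is a sum of independent Bernoulli variables,
$$\frac{\mathbb E|S_1|^2}N=\bar p^2N+\bar p(1-\bar p)-\sigma_p^2.$$
As $\bar p^2\le\bar p$, bound (3) follows.

**Part 2.** Here $Npc=\sum_vp_vc_v=\Pr(S_1\ne\emptyset)\le1$, so we may take $K=1/p$. The bracket in (6) becomes
$$p+\frac{1-p}N+2p+4p+3rp\sqrt N\le p\big(8+3\sqrt N\,r\big),$$
where we used $1/N\le p$. This proves (7). Bound (4) follows because $p\le1$ and $p\sqrt N\le m$.

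**Part 3.** For $\eta=\eta^*$ we have $D^2/(p\eta)=B$ and $\eta L^2T/\mu=B/(8m)$. Substituting in (7) and using $p\sqrt N\le m$ gives the first inequality in (8). The second holds because $1/(1-\rho)=1+r$. By the same identity, the first inequality implies (5) as soon as $1/\sqrt N\le5r/8$.

Finally, let $y=e_v-\mathbf 1/N$. When $v$ is inactive, $W_t^\top y=y$, so (1) gives $\rho^2\ge1-p$. If $N(1-p)\ge3$, then $r\ge\rho\ge\sqrt{3/N}>\frac8{5\sqrt N}$. ∎

## E Proof of Theorem 2

Here $\mu=1$ and $D^2=1/2$, and $\phi(z)$ is the projection of $-\eta z$ onto $[-1,1]$.

**Part 1.** Choose $u,v$ with $p_u\ne p_v$, and let $M=|S_1\setminus\{u,v\}|$. Then
$$c_u-c_v=(p_u-p_v)\,\mathbb E\Big[\frac1{M+1}-\frac1{M+2}\Big]\ne0.$$
So the vectors $(p_w)_{w\in V}$ and $(p_wc_w)_{w\in V}$ are linearly independent, and there is $\gamma\in[-1,1]^N$ with
$$\sum_wp_w\gamma_w<0<\sum_wp_wc_w\gamma_w=:\delta.$$
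For example, $\mathbf p=(1,\frac12)$ and $\gamma=(\frac25,-1)$ give $\delta=\frac1{20}$.

Let $\ell_t(w,x)=\gamma_wx$. Then $\mathbb E[f_t(x)]=\delta x$, and so $\mathbb E[\min F]\le\mathbb E[F(-1)]=-\delta T$.

Define $\bar z_t$ and $\bar x_t$ as in Appendix C. The variable $N\bar z_t=\sum_{s<t}\sum_{w\in S_s}\gamma_w$ is a sum of bounded i.i.d. terms with negative mean, and it does not depend on $\eta$. By the law of large numbers, $\pi_t:=\Pr(\bar z_t>0)\to0$. Since $\bar x_t\ge0$ whenever $\bar z_t\le0$, we have $\mathbb E[\bar x_t]\ge-\pi_t$.

By (9) and Lemma 2, $\mathbb E|x_t(w)-\bar x_t|\le\eta(2+r\sqrt N)$ for every $w$. The function $f_t$ is $1$-Lipschitz, and $S_t$ is independent of $\mathbf z_t$. So the $t$-th term of $A$ has expectation at least $\delta\,\mathbb E[\bar x_t]-\eta(2+r\sqrt N)$. Therefore
$$\frac{\mathbb E[\mathrm{Reg}_T]}T\ge\delta-\frac\delta T\sum_{t=1}^T\pi_t-\eta_T\big(2+r\sqrt N\big),$$
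and the right side tends to $\delta$. For $\eta=T^{-1/2}$, the right side of (3) is $O(\sqrt T)$, so (3) fails for large $T$.

**Part 2.** Take $W_t=\rho I+(1-\rho)\mathbf 1\mathbf 1^\top/N$, $T=16\sqrt N$ and $\ell_t(v,x)=x$ for all $t$ and $v$. Then $m=\sqrt N$, $\eta^*=1/T$ and $B=T/2$. Every agent has $z_t(v)=t-1$ and plays $-(t-1)/T$, while the best action is $-1$. Hence
$$\mathrm{Reg}_T=\sum_{t=1}^T\Big(1-\frac{t-1}T\Big)=\frac{T+1}2=B\Big(1+\frac1{16\sqrt N}\Big).$$
This exceeds $B/(1-\rho)=B(1+r)$ whenever $r<\frac1{16\sqrt N}$. ∎
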